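\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Implicit Bias of Mirror Flow:\\ an Elementary Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pesme, Dragomir and Flammarion state that, on linearly separable data, mirror flow converges in direction to the maximum-margin classifier for the horizon function of its potential. We give an elementary proof of this result and show that its statement needs one correction. Under the original hypotheses, a few lines identify the limit direction whenever it exists, with no variational analysis or optimality conditions. However, those hypotheses do not force the limit to exist: we give a smooth counterexample with two data points in the plane. We prove the full conclusion whenever the potential is definable in an o-minimal structure or its horizon shape is strictly convex. This covers every class of potentials for which the original paper obtains a horizon function.
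\end{abstract}

\section{Introduction}

A separable dataset has many perfect linear classifiers, and the training algorithm decides which one is returned. Gradient descent selects the one with the largest Euclidean margin \citep{soudry}. Mirror descent with a homogeneous potential does the same in the norm defined by that potential \citep{sun22,sun23}.

For a general potential $\phi$, \citet{pdf} introduced the \emph{horizon function} $\phi_\infty$, whose unit ball is the limiting shape of the sublevel sets of $\phi$. Their main theorem (Theorem~2 there) makes two claims: the direction of the mirror flow converges, and its limit maximises the $\phi_\infty$-margin. Their proof uses epigraphical convergence, Attouch's theorem, normal cones, complementary slackness and the optimality conditions of the margin problem.

We replace these tools by direct inequalities. We also find that \textbf{the first claim is false under the printed hypotheses}, so no proof of the theorem exactly as printed is possible. We prove the second claim under the printed hypotheses, and the first under a mild additional one.

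\subsection{Informal statement of the main result}

\begin{theorem}[Informal]
Under the hypotheses of \citet{pdf}, the only possible limit of $\beta_t/\|\beta_t\|$ is the direction of
\[
\operatorname*{arg\,min}\ \{\phi_\infty(\beta) : \min_i y_i\la x_i,\beta\ra\ge1\}.
\]
The limit exists if $\phi$ is definable or if the unit ball of $\phi_\infty$ is strictly convex. Without an additional hypothesis, it may fail to exist.
\end{theorem}

Definability is the condition that \citet{pdf} already use to guarantee that a horizon shape exists. It therefore suffices to move that condition into their main theorem.

Section~\ref{s:setup} fixes the setting. Section~\ref{s:idea} identifies the limit and explains the convergence argument. Formal statements follow in Section~\ref{s:main}, and examples and the counterexample in Section~\ref{s:examples}. The appendix contains all remaining proofs. No result of \citet{pdf} is used.

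\subsection{Relation to the original proof and related work}

\paragraph{The original proof.}
The setting, the horizon function and the idea of changing time come from \citet{pdf}. Their proof extracts times $t_k$ along which the normalised sample weights $q_{t_k}$ converge. It then infers that the averages $t_k^{-1}\int_0^{t_k}q_s\,\dd s$ have the same limit (Section~3 and Appendix~B there). Convergence along a subsequence does not justify this inference, which is why a counterexample is possible.

\paragraph{Other proofs of margin maximisation.}
The analyses of \citet{sun22,sun23}, and that of \citet{yang} with momentum, require homogeneous potentials. \citet{jacobs} adapt the monotone-margin method of \citet{lyu} to mirror flow on homogeneous networks with the exponential loss. They measure the iterates by $Q=\phi^*\circ\nabla\phi$, where $\phi^*$ is the convex conjugate, and define their horizon function from $Q$. They assume asymptotic $\alpha$-homogeneity and $\la\beta,\nabla^2\phi(\beta)\beta\ra\le\alpha Q(\beta)$, which excludes for instance the hyperbolic cosine. We use the same function $Q$ and the same formula for its derivative along the flow, but neither of these assumptions. Definability was used to obtain directional convergence by \citet{ji20}. \citet{bolte} constructed a non-convergent mirror descent in a different setting, on a bounded domain.

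\paragraph{Borrowed ideas.}
Comparing margins with points in the convex hull of the data is classical; see \citet{novikoff} and, for implicit bias, \citet{ji21}. Our chord inequalities are a form of approximate convexity \citep{ngai}. The count of support sets is reminiscent of the analysis of fictitious play by \citet{robinson}. Applying l'H\^opital's rule in reverse is standard for Hardy fields \citep{rosenlicht}.

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean. Another choice would only rescale the horizon shape and the limit direction. We write
\[
z_i=y_ix_i,\qquad K=\operatorname{conv}\{z_1,\dots,z_n\},\qquad m(\beta)=\min_i\la z_i,\beta\ra=\min_{v\in K}\la v,\beta\ra .
\]
The Bregman divergence is $D_\phi(b,\beta)=\phi(b)-\phi(\beta)-\la\nabla\phi(\beta),b-\beta\ra$, and $\beta[j]$ is the $j$-th coordinate of $\beta$.

\section{Problem set-up}\label{s:setup}

Given $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $1\le i\le n$, let $L(\beta)=\sum_i\ell(\la z_i,\beta\ra)$. The mirror flow from an arbitrary $\beta_0\in\R^d$ is
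\begin{equation}\tag{MF}\label{MF}
\frac{\dd}{\dd t}\nabla\phi(\beta_t)=-\nabla L(\beta_t).
\end{equation}
We normalise $\phi(0)=0$. The following four assumptions are those of \citet{pdf}, and they are in force throughout.

\begin{ass}\label{a:loss}
The loss $\ell$ is $C^2$, convex and decreasing, with $\ell(z)\sim-\ell'(z)\sim e^{-z}$ as $z\to+\infty$.
\end{ass}

\begin{ass}\label{a:pot}
The potential $\phi:\R^d\to\R$ is $C^2$ and coercive, with positive-definite Hessian. Each function $D_\phi(b,\cdot)$ has bounded sublevel sets, and $\|\nabla\phi(\beta)\|\to\infty$ as $\|\beta\|\to\infty$.
\end{ass}

\begin{ass}\label{a:sep}
Some $\beta$ has $m(\beta)>0$.
\end{ass}

\begin{ass}\label{a:hor}
Let $S_c=\{\phi\le c\}$ and $R_c=\max_{\beta\in S_c}\|\beta\|$. As $c\to\infty$, the sets $S_c/R_c$ converge in Hausdorff distance to a compact set $S_\infty$ with $0$ in its interior.
\end{ass}

The \emph{horizon shape} $S_\infty$ is convex, as a limit of convex sets. The horizon function is its gauge, $\phi_\infty(\beta)=\inf\{r>0:\beta\in rS_\infty\}$, and the margin problem is
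\begin{equation}\tag{MM}\label{MM}
\text{minimise }\phi_\infty(\beta)\quad\text{subject to}\quad m(\beta)\ge1 .
\end{equation}
The printed theorem asserts that, if \eqref{MM} has a unique solution $\beta^\star$, then $\beta_t/\|\beta_t\|\to\beta^\star/\|\beta^\star\|$.

The next proposition contains everything that our convergence proof uses about the dynamics.

\begin{proposition}\label{p:flow}
The flow exists for all $t\ge0$, and $\|\beta_t\|\to\infty$. After an increasing $C^1$ change of time mapping $[0,\infty)$ onto itself, the curve $u_t=\nabla\phi(\beta_t)$ satisfies
\[
\dot u_t\in K\quad\text{for all }t,\qquad 0\le\la\dot u_t,\beta_t\ra-m(\beta_t)\le n\quad\text{for large }t.
\]
\end{proposition}

From now on $t$ denotes this new time.

\section{Identification of the limit and outline of the proof}\label{s:idea}

\paragraph{Preliminaries.}
Set
\[
\Sigma=\{\phi_\infty=1\},\qquad \gamma=\max_{\theta\in S_\infty}m(\theta)>0,\qquad \sigma(v)=\max_{\theta\in S_\infty}\la v,\theta\ra .
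\]
For large $t$, let $\theta_t=\beta_t/\phi_\infty(\beta_t)$. This curve lies in the compact set $\Sigma$, and it converges exactly when $\beta_t/\|\beta_t\|$ does. Since $m\le\gamma\phi_\infty$, the solutions of \eqref{MM} are the vectors $\theta/\gamma$ with $\theta\in\Sigma$ and $m(\theta)=\gamma$. Our goal is thus to prove $m(\theta_t)\to\gamma$. Proposition~\ref{p:flow} gives
\begin{equation}\label{e:speed}
\la\dot u_t,\theta_t\ra=m(\theta_t)+o(1).
\end{equation}
The horizon shape enters through one comparison of sublevel sets.

\begin{lemma}\label{l:hor}
Fix $\varepsilon\in(0,1)$. For all sufficiently large $r$, all $\theta\in\Sigma$ and all $\xi\in S_\infty$,
\[
\phi((1-\varepsilon)r\xi)\le\phi(r\theta)\qquad\text{and}\qquad(1-\varepsilon)\la\nabla\phi(r\theta),\xi\ra\le\la\nabla\phi(r\theta),\theta\ra .
\]
\end{lemma}

\begin{corollary}\label{c:cluster}
The pair $(u_t/t,\theta_t)$ is bounded as $t\to\infty$. Each of its cluster points $(v,\theta)$ satisfies $v\in K$ and $\la v,\theta\ra=\sigma(v)\ge\gamma$.
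\end{corollary}

\begin{proof}
We have $(u_t-u_0)/t\in K$, which gives boundedness and $v\in K$. Apply the second inequality of Lemma~\ref{l:hor} at $\beta_t$, divide by $t$, pass to the cluster point and let $\varepsilon\to0$. This yields $\la v,\theta\ra=\sigma(v)$. Finally $\la v,\cdot\ra\ge m$, so $\sigma(v)\ge\gamma$.
\end{proof}

\subsection{Warm-up: a convergent direction is optimal}\label{s:warm}

Suppose that $\theta_t\to\theta$. By \eqref{e:speed} and the boundedness of $\dot u_t$, we have $\la\dot u_t,\theta\ra\to m(\theta)$. Integrating gives $\la u_t/t,\theta\ra\to m(\theta)$, so $m(\theta)\ge\gamma$ by Corollary~\ref{c:cluster}. This completes the identification of the limit.

\subsection{General case: ruling out oscillations}

For large $s<t$, define the mean velocity and the mean margin
\[
v_{s,t}=\frac{u_t-u_s}{t-s}\in K,\qquad \mu_{s,t}=\frac1{t-s}\int_s^t m(\theta_\tau)\,\dd\tau .
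\]
We say that the \emph{chord inequalities} hold if there is a function $\delta(s)\to0$ such that
\begin{equation}\tag{C}\label{C}
\la v_{s,t},\theta_s\ra-\delta(s)\ \le\ \mu_{s,t}\ \le\ \la v_{s,t},\theta_t\ra+\delta(s)\qquad\text{for all large $s$ and all }t>s .
\end{equation}
To see where they come from, consider gradient flow. There $\theta_t$ is the gradient of the convex function $\|\cdot\|$ at $u_t$, and by \eqref{e:speed} the mean growth rate of $\|u_t\|$ is $\mu_{s,t}+o(1)$. So \eqref{C} says that the slope of a chord lies between the slopes at its ends.

Informally, these inequalities forbid oscillation for the following reason. Suppose that the margin falls between $s$ and $t$. The left inequality forces $v_{s,t}$ to be a combination of support vectors of $\theta_s$. The right one then prevents it from being a combination of support vectors of $\theta_t$. A falling margin can therefore never repeat a set of support vectors. But it passes through infinitely many values, and there are only finitely many such sets. Lemma~\ref{l:count} below makes this precise.

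\section{Main result: directional convergence to the $\phi_\infty$-max-margin solution}\label{s:main}

\subsection{Regular potentials}

Let
\[
Q(\beta)=D_\phi(0,\beta)=\la\nabla\phi(\beta),\beta\ra-\phi(\beta),\qquad\text{so that}\qquad\nabla Q(\beta)=\nabla^2\phi(\beta)\beta .
\]
By Assumption~\ref{a:pot}, for $\theta\ne0$ the map $r\mapsto Q(r\theta)$ increases from $0$ to $\infty$, with positive derivative for $r>0$. For $c>0$, let $r(c,\theta)$ be the positive solution of $Q(r\theta)=c$. It is $C^1$ by the implicit function theorem. It tends to infinity with $c$, uniformly on $\Sigma$, because $Q$ is bounded on bounded sets.

\begin{definition}
The potential is \emph{regular} if $r(c,\theta)/r(c,\xi)\to1$ as $c\to\infty$, uniformly in $\theta,\xi\in\Sigma$.
\end{definition}

In other words, the level sets of $Q$ have the same limiting shape as those of $\phi$.

\subsection{Main result}

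\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:loss}--\ref{a:hor}, suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\beta_t/\|\beta_t\|$ has a limit;
\item[(b)] $S_\infty$ is strictly convex;
\item[(c)] $\phi$ is regular, as is every definable potential by Proposition~\ref{p:def} below.
\end{enumerate}
Then $m(\beta_t)/\phi_\infty(\beta_t)\to\gamma$. In particular, if \eqref{MM} has a unique solution $\beta^\star$, then
\[
\frac{\beta_t}{\|\beta_t\|}\longrightarrow\frac{\beta^\star}{\|\beta^\star\|}.
\]
\end{theorem}

Case (a) was proved in Section~\ref{s:warm}, and case (b) takes one more paragraph. Case (c) is the combination of the next two lemmas.

\begin{lemma}\label{l:chord}
If $\phi$ is regular, then \eqref{C} holds.
\end{lemma}

\begin{lemma}\label{l:count}
If \eqref{C} holds, then $m(\theta_t)\to\gamma$.
\end{lemma}

\paragraph{Remark on the chord inequalities.}
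If $\theta_t\to\theta$, then by \eqref{e:speed} all three members of \eqref{C} tend to $m(\theta)$ as $s\to\infty$, uniformly in $t>s$. So when \eqref{MM} has a unique solution, Lemma~\ref{l:count} applies to exactly those trajectories for which the printed theorem is true.

\subsection{An assumption guaranteeing regularity}

By \emph{definable} we mean definable in an o-minimal expansion of the real field. This includes the globally subanalytic functions and all finite compositions of polynomials, exponentials and logarithms \citep{vdm}.

\begin{proposition}\label{p:def}
A definable potential satisfying Assumptions~\ref{a:pot} and~\ref{a:hor} is regular.
\end{proposition}

This is our only use of o-minimality. For the usual potentials it can be avoided, as we now show.

\section{Applications and a counterexample}\label{s:examples}

\paragraph{Power potentials.}
For $\|\beta\|_2^2$, and for $\|\beta\|_p^p+\|\beta\|_2^2$ with $p>2$, the horizon shapes are an $\ell_2$ ball and an $\ell_p$ ball respectively, so case (b) applies. It also applies to any homogeneous potential satisfying Assumption~\ref{a:pot}, since $S_\infty$ is then a dilate of the strictly convex set $S_1$.

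\paragraph{Hyperbolic cosine.}
Let $\phi(\beta)=\sum_j(\cosh\beta[j]-1)$. Then $\log\phi(\beta)\sim\log Q(\beta)\sim\|\beta\|_\infty$ as $\|\beta\|\to\infty$. Hence $\phi_\infty\propto\|\cdot\|_\infty$ and $\phi$ is regular.

\paragraph{Hyperbolic entropy.}
Let $\phi(\beta)=\sum_j\big(\beta[j]\operatorname{arcsinh}\beta[j]-\sqrt{1+\beta[j]^2}+1\big)$. Uniformly for bounded $\theta$, we have $\phi(r\theta)=\|\theta\|_1\,r\log r+O(r)$, so $\phi_\infty=\|\cdot\|_1$. Moreover $Q(\beta)=\sum_j(\sqrt{1+\beta[j]^2}-1)$. Hence $c\le r(c,\theta)\le c+d$ on $\Sigma$, and $\phi$ is regular.

\paragraph{A potential for which the direction does not converge.}
Let $\kappa:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Define
\begin{equation}\label{e:counter}
\varphi''(x)=\sum_{j\ge1}\frac1{j!}\,\kappa\Big(\frac{x}{j!}\Big),\qquad\varphi(0)=\varphi'(0)=0,\qquad\phi(\beta)=\varphi(\beta[1])+\varphi(\beta[2]).
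\end{equation}

\begin{theorem}\label{t:counter}
The potential \eqref{e:counter} and the data $z_1=(7,0)$, $z_2=(1,2)$ satisfy Assumptions~\ref{a:pot}--\ref{a:hor}, with $\phi_\infty=\|\cdot\|_1$. Problem \eqref{MM} has the unique solution $(1,3)/7$. Nevertheless, for every loss satisfying Assumption~\ref{a:loss} and every initialisation, $\beta_t/\|\beta_t\|$ has no limit.
\end{theorem}

The derivative $\varphi'$ grows so slowly that the level sets of $\phi$ look like $\ell_1$ spheres. Yet $\varphi''$ is constant on longer and longer intervals. There the dynamics is a Euclidean gradient flow, which cannot follow the direction $(1,3)$.

\section{Conclusion and limitations}

Identifying the limit direction of mirror flow takes only a comparison of sublevel sets and an integration. The existence of that limit is a separate question, which the horizon shape alone does not settle. Definability settles it, and so does strict convexity of the shape.

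\paragraph{Extensions and open problems.}
We do not claim that conditions (b) and (c) describe all potentials for which the direction converges on every dataset. Our argument gives no rate. Like the original theorem, it does not address discrete steps, degenerate horizon shapes or potentials with bounded gradient.

\appendix

\paragraph{Organisation of the appendix.}
Appendix~\ref{app:basic} proves the two facts used in Section~\ref{s:idea}. Appendix~\ref{app:main} proves convergence, and Appendix~\ref{app:counter} verifies the counterexample.

\section{Proofs of the basic properties}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{p:flow}]
\textbf{Divergence.} This part is the classical Bregman estimate, in the original time. The map $\nabla\phi$ is a $C^1$ diffeomorphism onto an open set. So \eqref{MF} is a differential equation in $u=\nabla\phi(\beta)$ with a $C^1$ field, and it has a unique maximal solution. The loss is non-increasing, since its derivative is $-\la\nabla^2\phi(\beta_t)\dot\beta_t,\dot\beta_t\ra$. For any $b$, convexity gives
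\[
\frac{\dd}{\dd t}D_\phi(b,\beta_t)=\la\nabla L(\beta_t),b-\beta_t\ra\le L(b)-L(\beta_t),
\]
and hence $D_\phi(b,\beta_t)+tL(\beta_t)\le D_\phi(b,\beta_0)+tL(b)$. Thus $\beta_t$ is bounded on bounded intervals, so the solution is global. The same inequality gives $\limsup L(\beta_t)\le\inf_bL(b)=0$. Therefore $m(\beta_t)$, $\|\beta_t\|$ and $\|u_t\|$ all tend to infinity.

\textbf{Change of time.} Let $w_i=-\ell'(\la z_i,\beta_t\ra)>0$ and $q_i=w_i/\sum_jw_j$, and take $\int_0^t\sum_jw_j$ as the new time. Then $\dot u=\sum_iq_iz_i\in K$. Since $u$ diverges at bounded speed, the new time tends to infinity. Put $g_i=\la z_i,\beta_t\ra-m(\beta_t)\ge0$. The exponential tail gives $q_i\le w_i/\max_jw_j\le2e^{-g_i}$ for large $t$, so
\[
0\le\la\dot u_t,\beta_t\ra-m(\beta_t)=\sum_iq_ig_i\le2\sum_ig_ie^{-g_i}\le n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:hor}]
The support functions of $S_c/R_c$ converge uniformly to $\sigma$ on the unit sphere, where $\sigma$ has a positive minimum. With $\lambda=\sqrt{1-\varepsilon}$, it follows that for large $c$
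\[
\lambda R_cS_\infty\subset S_c\subset\lambda^{-1}R_cS_\infty .
\]
Take $c=\phi(r\theta)$, which tends to infinity with $r$, uniformly in $\theta\in\Sigma$. The right inclusion gives $\lambda r\le R_c$. The left one then gives $\lambda^2r\xi\in S_c$, which is the first inequality. By convexity, that inequality implies $\la\nabla\phi(r\theta),\lambda^2r\xi-r\theta\ra\le0$, which is the second.
\end{proof}

\section{Proofs of directional convergence}\label{app:main}

\paragraph{An auxiliary function.}
For $c>0$ and $\theta\neq0$, set
\[
h(c,\theta)=\min_{r>0}\frac{c+\phi(r\theta)}{r}.
\]
The quotient has derivative $(Q(r\theta)-c)/r^2$ in $r$, so it is minimal at $r=r(c,\theta)$. With this value of $r$,
\begin{equation}\label{e:h}
h(c,\theta)=\la\nabla\phi(r\theta),\theta\ra,\qquad\partial_ch(c,\theta)=\frac1r,\qquad\nabla_\theta h(c,\theta)=\nabla\phi(r\theta).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:chord}]
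Let $c_t=Q(\beta_t)$. Then $c_t\to\infty$, $\beta_t=r(c_t,\theta_t)\theta_t$ and $\dot c_t=\la\dot u_t,\beta_t\ra$. The tangent inequality for $\phi$ at $\beta_t$ reads $\phi(r\theta)\ge r\la u_t,\theta\ra-c_t$. Hence $\la u_t,\theta\ra\le h(c_t,\theta)$, with equality at $\theta=\theta_t$ by \eqref{e:h}. For large $s$ and $t$, \emph{in either order}, we obtain
\begin{align*}
\la u_t-u_s,\theta_s\ra&\le h(c_t,\theta_s)-h(c_s,\theta_s)
=\int_s^t\frac{r(c_\tau,\theta_\tau)}{r(c_\tau,\theta_s)}\,\la\dot u_\tau,\theta_\tau\ra\,\dd\tau .
\end{align*}
By regularity and \eqref{e:speed}, the integrand is $m(\theta_\tau)+o(1)$ as $\tau\to\infty$, uniformly in $s$. For $s<t$, dividing by $t-s$ gives the left inequality of \eqref{C}. Exchanging $s$ and $t$ gives the right one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:count}]
\textbf{The margin converges.} Let $F(\theta)=\{v\in K:\la v,\theta\ra=m(\theta)\}$. This is the convex hull of a non-empty subset of the $z_i$, so $F$ takes fewer than $J=2^n$ values.

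Suppose that $m(\theta_t)$ has no limit, and fix $a_1>\dots>a_J$ strictly between its lower and upper limits. There are arbitrarily late intervals on which $m(\theta_t)$ starts above $a_1$ and ends below $a_J$. In such an interval, let $t_j$ be the last time at which it equals $a_j$. By continuity, $t_1<\dots<t_J$ and $m(\theta_t)\le a_j$ on $[t_j,t_J]$.

Send the intervals to infinity along a subsequence such that, for all $j$ and all $k>j$,
\[
\theta_{t_j}\to\theta^j,\qquad v_{t_j,t_k}\to v^{jk}\in K,\qquad\mu_{t_j,t_k}\to\mu^{jk}\le a_j .
\]
By the pigeonhole principle, $F(\theta^j)=F(\theta^k)$ for some $j<k$. The left inequality of \eqref{C} gives
\[
a_j=m(\theta^j)\le\la v^{jk},\theta^j\ra\le\mu^{jk}\le a_j .
\]
Hence $\mu^{jk}=a_j$ and $v^{jk}\in F(\theta^j)=F(\theta^k)$. The right inequality now gives $a_j\le\la v^{jk},\theta^k\ra=a_k$, a contradiction.

\textbf{Its limit is $\gamma$.} Let $a\le\gamma$ be the limit, and choose times $s_k\to\infty$ with $(u_{s_k}/s_k,\theta_{s_k})\to(v,\theta)$. In the left inequality of \eqref{C}, fix $s$ and let $t=s_k\to\infty$. This gives $\la v,\theta_s\ra\le a+\delta(s)$. Letting $s=s_k\to\infty$ gives $\la v,\theta\ra\le a$, so $a\ge\gamma$ by Corollary~\ref{c:cluster}.
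\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Case (a) is Section~\ref{s:warm}, and case (c) follows from Lemmas~\ref{l:chord} and~\ref{l:count}.

In case (b), each $v\ne0$ has a unique maximiser of $\la v,\cdot\ra$ on $S_\infty$. So $\sigma$ is $C^1$ away from $0$, and $\nabla\sigma(v)$ is that maximiser \citep[Corollary~23.5.3, Theorems~25.1 and~25.5]{rock}. Since $0\notin K$, Corollary~\ref{c:cluster} shows that every cluster point $(v,\theta)$ of $(u_t/t,\theta_t)$ has $\theta=\nabla\sigma(v)$. By compactness, $\nabla\sigma(u_t)-\theta_t=\nabla\sigma(u_t/t)-\theta_t\to0$. Then \eqref{e:speed} gives $\frac{\dd}{\dd t}\sigma(u_t)\le\gamma+o(1)$, so $\sigma(v)\le\gamma$. If $\theta^\star$ maximises $m$ on $S_\infty$, we get $\la v,\theta^\star\ra\ge\gamma\ge\sigma(v)$, and therefore $\theta^\star=\nabla\sigma(v)=\theta$. Thus $\theta_t\to\theta^\star$.

In all three cases, every cluster point $\theta$ of $\theta_t$ has $m(\theta)=\gamma$, so $\theta/\gamma$ solves \eqref{MM}. If the solution is unique, compactness gives $\theta_t\to\gamma\beta^\star$.
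\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:def}]
We use three standard facts \citep{vdm}.
\begin{itemize}
\item Sets and functions described by first-order formulas in definable ones are definable. This applies to derivatives, to $S_\infty=\{\xi:\operatorname{dist}(\xi,S_c/R_c)\to0\}$, and to $\Sigma$, $r$ and $h$.
\item \emph{Definable choice:} a definable family of non-empty sets has a definable selection.
\item \emph{Monotonicity:} a definable function on $(c_0,\infty)$ is eventually $C^1$, monotone and of constant sign. In particular it has a limit in $[-\infty,\infty]$.
\end{itemize}
Choose definable curves $\theta_+(c)$ and $\theta_-(c)$ that maximise and minimise $r(c,\cdot)$ on $\Sigma$. Put $r_\pm=r(c,\theta_\pm(c))$ and $H_\pm=h(c,\theta_\pm(c))$. We must show that $r_+/r_-\to1$.

\textbf{First, $H_-/H_+\to1$.} Use $(1-\varepsilon)r_+$ as a trial radius in the minimum defining $H_-$. For large $c$, Lemma~\ref{l:hor} gives $H_-\le H_+/(1-\varepsilon)$. The same holds with the signs exchanged. Both functions are eventually positive, as the next step shows.

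\textbf{Second, $H_\pm'\sim1/r_\pm$.} Drop the sign and let $g=\nabla\phi(r\theta)$. Since $S_\infty$ contains a ball $B(0,\rho)$, Lemma~\ref{l:hor} gives $H=\la g,\theta\ra\ge\rho\|g\|/2$ for large $c$. Hence $H\to\infty$, $\|g\|=O(H)$, and eventually $H'>0$. Each coordinate of $H\theta'/H'$ is definable, so it has a limit. By l'H\^opital's rule, this limit equals that of the same coordinate of $\theta/\log H$, which is $0$. By \eqref{e:h},
\[
H'=\frac1r+\la g,\theta'\ra=\frac1r+o(H').
\]

\textbf{Conclusion.} We have $r_+/r_-\sim H_-'/H_+'$. The latter ratio is definable, so it has a limit. By l'H\^opital's rule, that limit is $\lim H_-/H_+=1$.
\end{proof}

\section{Proof of the counterexample}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{t:counter}]
\textbf{The potential is admissible.} The series \eqref{e:counter} converges uniformly with all its derivatives, so $\varphi$ is smooth and even, with $\varphi''>0$. Let $G(x)=\int_0^x\kappa$ and $A=G(2)>0$, so that $\varphi'(x)=\sum_jG(x/j!)$. Suppose that $k\ge2$ and $k!\le x\le(k+1)!$. The terms with $j<k$ equal $A$, and the next two lie in $[0,A]$. The remaining terms sum to at most $\sum_{j\ge k+2}(k+1)!/j!\le1$. Thus
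\begin{equation}\label{e:slow}
\varphi'(x)=Ak+O(1)\qquad\text{for }k!\le x\le(k+1)! .
\end{equation}
In particular $\varphi'(x)\to\infty$, so $\phi$ and $\|\nabla\phi\|$ are coercive. For $x\ge b+1$,
\[
D_\varphi(b,x)=\int_b^x(\varphi'(x)-\varphi'(s))\,\dd s\ge\varphi'(x)-\varphi'(b+1)\longrightarrow\infty ,
\]
and symmetrically as $x\to-\infty$. Assumption~\ref{a:pot} follows.

\textbf{The horizon function is $\|\cdot\|_1$.} Fix $a>0$. For large $x$, the indices $k$ of $x$ and $ax$ in \eqref{e:slow} differ by at most one. Hence $\varphi'(ax)/\varphi'(x)\to1$, and $\varphi(ax)/\varphi(x)\to a$ by l'H\^opital's rule. Convexity and $\varphi(0)=0$ give
\[
2\varphi(\|\beta\|_1/2)\le\phi(\beta)\le\varphi(\|\beta\|_1).
\]
Let $B_1$ be the unit $\ell_1$ ball and fix $\varepsilon>0$. Since $2\varphi((1+\varepsilon)r/2)\sim(1+\varepsilon)\varphi(r)$, we get $rB_1\subset S_{\varphi(r)}\subset(1+\varepsilon)rB_1$ for large $r$. So Assumption~\ref{a:hor} holds with $S_\infty=B_1$.

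\textbf{The margin problem has a unique solution.} We have $(1,1)=z_1/14+z_2/2$. Every feasible $\beta$ therefore satisfies $\|\beta\|_1\ge\beta[1]+\beta[2]\ge4/7$. Equality forces both constraints to be tight, that is, $\beta=(1,3)/7$. This point is feasible and has $\ell_1$ norm $4/7$. In particular the data are separable.

\textbf{The direction does not converge.} If it did, Theorem~\ref{t:main}(a) would give $\beta_t/\|\beta_t\|_1\to(1/4,3/4)$. The linear form $f(\beta)=\beta[2]-2\beta[1]$ would then satisfy $f(\beta_t)\sim\|\beta_t\|_1/4$.

For large $k$, let $t_k$ be the first time at which $\|\beta_t\|_1=(k+1)!$, and let $s_k$ be the last earlier time at which $\|\beta_t\|_1=10\,k!$. Both times tend to infinity. On $[s_k,t_k]$, each coordinate of $\beta_t$ is at least $\|\beta_t\|_1/5$, so it lies in $[2\,k!,(k+1)!]$. On that interval $\varphi''$ is the constant $\sum_{j>k}1/j!$.

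Throughout $[s_k,t_k]$, the velocity $\dot\beta_t$ is therefore a positive multiple of $\dot u_t\in K$. Since $f(z_1)=-14$ and $f(z_2)=0$, it follows that $f(\beta_{t_k})\le f(\beta_{s_k})$. But both values are positive, and $f(\beta_{t_k})/f(\beta_{s_k})\sim(k+1)/10\to\infty$. This is a contradiction.
\end{proof}

\end{document}
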